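# A SHORT PROOF OF STRONG POSTERIOR CONSISTENCY FOR DIRICHLET MIXTURES

Claude

*Autonomous unpublished manuscript*

Ghosal, Ghosh and Ramamoorthi (1999) showed that a Dirichlet mixture of normal densities on the real line has an $L_1$-consistent posterior at each density in the Kullback–Leibler support of the prior. They assumed a bounded bandwidth and a balance between the tails of the base measure and of the bandwidth prior. We give a short proof in which a count of the breakpoints of a step function replaces their entropy calculation. The proof keeps the Kullback–Leibler hypothesis and needs none of the others: the base measure and the bandwidth prior are arbitrary. The same two elementary lemmas also give their general entropy theorem, with its original constants.

*Key words and phrases.* Dirichlet process, mixture, posterior consistency, step function, stick-breaking.

## 1. Introduction.

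Let $\phi_h$ be the normal density with mean $0$ and standard deviation $h$, and for a probability $G$ on $\mathbb R$ put
$$f_{h,G}(x)=\int\phi_h(x-\theta)\,dG(\theta).$$
Drawing $G$ from a Dirichlet process $D_\alpha$ and, independently, $h$ from a distribution $\mu$ on $(0,\infty)$ gives a prior on densities of the kind introduced by Ferguson (1983) and Lo (1984). If the true density $f_0$ lies in the Kullback–Leibler (K–L) support of the prior, the posterior is weakly consistent by a theorem of Schwartz (1965). For general priors this does not imply strong, that is, $L_1$ consistency [Barron, Schervish and Wasserman (1999)].

Ghosal, Ghosh and Ramamoorthi (1999), hereafter GGR, established strong consistency of Dirichlet mixtures in their Theorem 7, under further conditions on $\alpha$ and $\mu$. They derived a general entropy criterion, their Theorem 2, from a result of Barron (1988), and then bounded the entropy of a sieve of mixtures. Lijoi, Prünster and Walker (2005) relaxed the condition on $\alpha$ to a finite first moment, using the covering criterion of Walker (2004). Tokdar (2006) treated location-scale mixtures and Wu and Ghosal (2010) the multivariate case.

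The closest recent result is due to Bariletto and Walker (2026), who control likelihood ratios on a sieve selected by the posterior. They obtain strong consistency from K–L support and a logarithmic moment of $f_0$ when either $h^{-2}$ has a gamma prior, or the base measure is normal with variance proportional to $h^2$ and $\mu$ has full support.

A cover of a set of mixtures has to record where the components are and how wide they are. Our proof records neither. Up to a small $L_1$ error, a normal density is a step function whose number of breakpoints does not depend on its location or scale. Up to a small error, a Dirichlet process has only $k$ atoms, outside an event of probability exponentially small in $k$. Now cut the line into cells of equal true probability, their number being a small multiple of the sample size. Hoeffding's inequality forces the posterior to agree approximately with $f_0$ on every union of cells. This gives agreement in $L_1$, because a breakpoint, wherever it falls, spoils only one cell.

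The ingredients have precedents. Tests based on partitions into $O(n)$ cells, and their use for posteriors, are due to Barron (1988, 1989). Measuring $L_1$ distance on the set where one approximant exceeds another is the Scheffé set method; see Devroye and Lugosi (2001). Chan, Diakonikolas, Servedio and Sun (2014) use cells of nearly equal mass and piecewise approximation to learn mixtures with unrestricted parameters. Tokdar (2011) and Shen, Tokdar and Ghosal (2013) truncate the stick-breaking series in building sieves. The view that only oscillation can prevent strong consistency is developed by Chae and Walker (2017) and Bariletto, Flores and Walker (2025). Our contribution is the combination. We have not found its conclusion, strong consistency from K–L support for every $\alpha$ and $\mu$, in earlier work.

Section 2 states two general theorems, which are proved in the Appendix. Section 3 discusses the K–L hypothesis and is not used later. Section 4 contains the main result, Theorem 4, and Section 5 gives extensions. The proof of the main result consists of Lemmas 1 and 2 and the proofs of Theorems 1 and 4.

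## 2. Consistency theorems.

Let $\mathscr F$ be the set of Lebesgue densities on $\mathbb R$, with the $L_1$ norm $\|\cdot\|$ and its Borel $\sigma$-field. As usual, versions are chosen so that $f(x)$ is jointly measurable in $(f,x)$. Write $P_f$ for the law with density $f$, and $P_0=P_{f_0}$. The observations $X_1,X_2,\dots$ are i.i.d. $P_0$, and "a.s." refers to their law. With $X^n=(X_1,\dots,X_n)$, a prior $\Pi$ on $\mathscr F$ has the posterior
$$\Pi(A\mid X^n)=\frac{\int_A R_n(f)\,\Pi(df)}{\int R_n(f)\,\Pi(df)},\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)} .$$
A sequence is *exponentially small in $n$* if, for some $C,c>0$, it is at most $Ce^{-cn}$ for all large $n$.

**Definition 1.** Put $K(f_0,f)=\int f_0\log(f_0/f)$. The density $f_0$ is in the *K–L support* of $\Pi$ if $\Pi\{f:K(f_0,f)<\varepsilon\}>0$ for every $\varepsilon>0$. The posterior is *strongly consistent* at $f_0$ if $\Pi(\|f-f_0\|<\varepsilon\mid X^n)\to1$ a.s. for every $\varepsilon>0$.

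**Definition 2.** An integrable function is a *step function with at most $J$ breakpoints* if there is a set of at most $J$ points such that the function is constant on every interval avoiding that set. Let $\mathscr S(J,\eta)$ be the set of $f\in\mathscr F$ with $\|f-g\|<\eta$ for some such function $g$.

The set $\mathscr S(J,\eta)$ is open, hence measurable. Recall that step functions are dense in $L_1$.

**Theorem 1.** *Suppose that, for every $\eta>0$, $\Pi(\mathscr S(J,\eta)^c)$ is exponentially small in $J$. Then the posterior is strongly consistent at every $f_0$ in the K–L support of $\Pi$.*

Neither the positions of the breakpoints nor the heights of the steps are restricted. Thus $\mathscr S(J,\eta)$ may have infinite metric entropy. The entropy criterion of GGR is not needed for our main result, but it follows in a few lines from the lemmas used for Theorem 1.

**Theorem 2** (GGR, Theorem 2). *Let $f_0$ be in the K–L support of $\Pi$. Let $\varepsilon>0$, $0<\delta<\varepsilon/4$ and $\beta<\varepsilon^2/8$. Suppose there are sets $\mathscr F_n\subset\mathscr F$ such that:*

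(i) *$\Pi(\mathscr F_n^c)$ is exponentially small in $n$;*

(ii) *for large $n$, $\mathscr F_n$ is covered by at most $e^{n\beta}$ open balls of radius $\delta$ with centers in $\mathscr F$.*

*Then $\Pi(\|f-f_0\|<\varepsilon\mid X^n)\to1$ a.s.*

## 3. Dirichlet mixtures: the support condition.

GGR verify the K–L hypothesis in three situations, in their Theorems 3–5. For completeness we show that one dominated convergence argument handles all three. Arguments of this type appear in GGR, Tokdar (2006) and Wu and Ghosal (2008), and no novelty is claimed for it. Let $\Lambda$ be a prior, such as $D_\alpha$, on the probabilities on $\mathbb R$ with the weak topology.

**Theorem 3.** *Let $\Pi$ be the law of $f_{h,G}$ when $(h,G)\sim\mu\times\Lambda$. Suppose that $\int x^2f_0(x)\,dx<\infty$ and*
$$\inf\{K(f_0,f_{h,G}):\ 0<h\in\operatorname{supp}\mu,\ G\in\operatorname{supp}\Lambda\}=0 .$$
*Then $f_0$ is in the K–L support of $\Pi$.*

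*Proof.* Let $h_i\to h>0$ and $G_i\to G$ weakly. Then $f_{h_i,G_i}\to f_{h,G}$ pointwise. By tightness there is a $k$ with $G_i[-k,k]\ge1/2$ for all $i$, so that
$$\tfrac12\phi_{h_i}(|x|+k)\le f_{h_i,G_i}(x)\le\phi_{h_i}(0).$$
Hence $|\log f_{h_i,G_i}(x)|\le C(1+x^2)$, and by dominated convergence $\int f_0\log f_{h,G}$ is a finite continuous function of $(h,G)$. The set $\{(h,G):K(f_0,f_{h,G})<\varepsilon\}$ is therefore open. It meets the support of $\mu\times\Lambda$, so it has positive probability. $\square$

**Remark 1.** In Theorem 3 of GGR, $f_0=f_{h,G}$ for a point $(h,G)$ of the support with $G$ compactly supported, so our hypotheses hold. Their Theorems 4 and 5 assume that $0\in\operatorname{supp}\mu$, $P_0\in\operatorname{supp}\Lambda$ and $K(f_0,\phi_h*f_0)\to0$ as $h\to0$. This makes the infimum zero. In their Theorem 4 the second moment is finite because $f_0$ has compact support.

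In their Theorem 5, conditions (i) and (ii) give $h$ and $a$ such that $\int f_0\log(f_0/p)<\infty$, where $p=\phi_h*(f_01_{[-a,a]})$. If $q$ is the Cauchy density, then $\int f_0\log^+(q/f_0)\le1$, and so $\int f_0\log^+(q/p)<\infty$. Since $\log(q/p)(x)\ge x^2/(4h^2)$ for large $|x|$, the second moment is again finite.

## 4. Dirichlet mixtures: strong consistency.

Theorem 7 of GGR asserts strong consistency at every $f_0$ in the K–L support under the following assumptions. The prior $\mu$ has bounded support, and for all $\delta,\beta>0$ there are sequences $a_n$ and $h_n\downarrow0$ such that
$$D_\alpha\{G:G[-a_n,a_n]<1-\delta\}\ \text{ and }\ \mu\{h<h_n\}\ \text{ are exponentially small},\qquad a_n/h_n<n\beta. \tag{1}$$
The next theorem has the same conclusion without these assumptions.

We use the standard stick-breaking construction of the Dirichlet process [Sethuraman (1994)]. Let $m=\alpha(\mathbb R)$, let $V_j$ be i.i.d. Beta$(1,m)$ and, independently, let $\theta_j$ be i.i.d. $\alpha/m$. Put $w_j=V_j\prod_{i<j}(1-V_i)$. Then $G=\sum_jw_j\delta_{\theta_j}$ has law $D_\alpha$. The weight left after $k$ atoms satisfies
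$$T_k:=\sum_{j>k}w_j=\prod_{i\le k}(1-V_i),\qquad ET_k=\Big(\frac m{m+1}\Big)^k. \tag{2}$$

**Theorem 4.** *Let $\alpha$ be any finite nonzero measure on $\mathbb R$ and $\mu$ any probability on $(0,\infty)$. Let $\Pi$ be the law of $f_{h,G}$ when $(h,G)\sim\mu\times D_\alpha$. Then the posterior is strongly consistent at every $f_0$ in the K–L support of $\Pi$.*

*Proof.* Given $\eta>0$, choose a step function $\psi$ with $\|\phi_1-\psi\|<\eta/2$ and with at most $r$ breakpoints, $r\ge1$. Given $J$, put $k=\lfloor J/r\rfloor$ and
$$g(x)=\sum_{j\le k}\frac{w_j}{h}\,\psi\Big(\frac{x-\theta_j}{h}\Big).$$
This is a step function with at most $J$ breakpoints. A change of location and scale preserves $L_1$ distances, so $\|f_{h,G}-g\|<\eta/2+T_k$. By Markov's inequality and (2),
$$\Pi(\mathscr S(J,\eta)^c)\le\Pr(T_k>\eta/2)\le\frac2\eta\Big(\frac m{m+1}\Big)^{\lfloor J/r\rfloor}.$$
The right side is exponentially small in $J$, and Theorem 1 applies. $\square$

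**Remark 2.** The proof in GGR discretizes the locations, covers a simplex by a volume estimate, truncates the mixing measure, reduces all bandwidths to the smallest one and then balances $a_n$ against $h_n$. The display defining $g$ takes the place of all five steps. The cost is not moved into Theorem 1, whose proof is one union bound and one count of cells. No set of densities is covered and no likelihood is maximized. The only special property of the normal density that we used is integrability.

## 5. Extensions.

In each of the following models on $\mathbb R$, the posterior is strongly consistent at every $f_0$ in the K–L support of the prior.

1. *Other kernels and weights.* Let $\kappa$ be any density and $f(x)=\sum_jw_jh_j^{-1}\kappa((x-\theta_j)/h_j)$, where $w_j\ge0$, $\sum_j w_j=1$ and $h_j>0$. The joint law of all the $w_j,\theta_j,h_j$ may be arbitrary, provided $\Pr(\sum_{j>k}w_j>t)$ is exponentially small in $k$ for each $t>0$. The proof of Theorem 4 applies with $\kappa$ and $h_j$ in place of $\phi_1$ and $h$. This covers a Dirichlet process on the pairs $(\theta,h)$, and also a base measure of fixed total mass that depends on $h$.

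2. *A random base measure.* In Theorem 4, let $\alpha$ be random, with $Ee^{bm}<\infty$ for some $b>0$, as when $m$ has a gamma prior. Given $\alpha$, we have $E(T_k^k\mid\alpha)=(m/(m+k))^k\le(m/k)^k$. Markov's inequality then gives
$$\Pr(T_k>t)\le\Pr(m>tk/2)+2^{-k},$$
so item 1 applies.

3. *General mixing distributions.* Let $f=f_{h,G}$, where $(h,G)$ has any joint law with $Ee^{b/h}<\infty$ for some $b>0$. Here $G$ need not be discrete. The proof is at the end of the Appendix. The moment condition follows from (1) whenever $a_n$ stays away from zero, and it holds when $h^{-2}$ has a gamma prior.

Items 1 and 3 include the two conjugate models of Bariletto and Walker (2026) described in Section 1, with no moment condition on $f_0$.

## APPENDIX

Let $\hat P_n$ be the empirical distribution of $X^n$. We use the inequality of Hoeffding (1963): for every density $f$, Borel set $A$ and $t>0$,
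$$P_f^n\{\hat P_n(A)-P_f(A)>t\}\le e^{-2nt^2},$$
and the same bound holds for $P_f(A)-\hat P_n(A)$.

Let $Q_n(df,dx^n)=\Pi(df)P_f^n(dx^n)$ be the Bayesian joint law of the density and the sample. The first lemma is the classical argument of Schwartz (1965) and Barron (1988), stated for joint events.

**Lemma 1.** *Let $f_0$ be in the K–L support of $\Pi$, and let $B_n\subset\mathscr F\times\mathbb R^n$ be measurable sets with $Q_n(B_n)$ exponentially small in $n$. Then $\Pi(\{f:(f,X^n)\in B_n\}\mid X^n)\to0$ a.s.*

*Proof.* Say $Q_n(B_n)\le Ce^{-cn}$. The numerator $Z_n=\int1_{B_n}(f,X^n)R_n(f)\,\Pi(df)$ has expectation at most $Q_n(B_n)$ under $P_0^n$. Thus $\sum_ne^{cn/2}Z_n$ has finite expectation, and $e^{cn/2}Z_n\to0$ a.s.

For the denominator, let $W=\{f:K(f_0,f)<c/2\}$ and $Y_i=\int\log(f/f_0)(X_i)\,\Pi(df\mid W)$. Since $\int f_0\log^+(f/f_0)\le1$, Fubini's theorem shows that the i.i.d. variables $Y_i$ are integrable, with mean greater than $-c/2$. By Jensen's inequality and the strong law, a.s. for all large $n$,
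$$\int R_n\,d\Pi\ \ge\ \Pi(W)\exp\Big(\sum_{i\le n}Y_i\Big)\ \ge\ e^{-cn/2}.\qquad\square$$

**Lemma 2.** *If $f\in\mathscr F$, $u$ is integrable and $A=\{u>0\}$, then*
$$\tfrac12\|f-f_0\|\le P_0(A)-P_f(A)+\|f_0-f-u\|.$$

*Proof.* For real numbers $u$ and $v$,
$$v^+\le v\,1\{u>0\}+|v-u|. \tag{3}$$
Integrate this with $v=f_0-f$, noting that $\int(f_0-f)^+=\frac12\|f-f_0\|$. $\square$

*Proof of Theorem 1.* Fix $\eta>0$ and a step function $g_0$, with at most $r$ breakpoints, such that $\|f_0-g_0\|<\eta$. Put $N=\lceil\eta^2n\rceil$ and $J=\lfloor\eta N\rfloor$. As $P_0$ has no atoms, we may partition $\mathbb R$ into $N$ intervals, called cells, each of $P_0$-probability $1/N$. Let
$$d_n(f)=\max_S|\hat P_n(S)-P_f(S)|,$$
where $S$ runs over the $2^N$ unions of cells. By Hoeffding's inequality, for every $f\in\mathscr F$,
$$P_f^n\{d_n(f)>\eta\}\le2^{N+1}e^{-2n\eta^2}\le4e^{-n\eta^2}. \tag{4}$$

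We use (4) twice. With $f=f_0$, it shows by Borel–Cantelli that a.s. $d_n(f_0)\le\eta$ for all large $n$. Integrated against $\Pi$, and combined with the hypothesis and $J\ge\eta^3n-1$, it shows that
$$B_n=\{d_n(f)>\eta\}\cup\{f\notin\mathscr S(J,\eta)\}$$
has exponentially small $Q_n$-probability. By Lemma 1, it now suffices to bound $\|f-f_0\|$ when $(f,X^n)\notin B_n$, $d_n(f_0)\le\eta$ and $N\ge r/\eta$.

For such an $f$, choose a step function $g$ with at most $J$ breakpoints and $\|f-g\|<\eta$. Put $u=g_0-g$ and $A=\{u>0\}$, and let $S$ be the union of the cells contained in $A$. A cell with no breakpoint of $g$ or $g_0$ is either contained in $A$ or disjoint from it. So $A\setminus S$ is covered by at most $J+r$ cells, and
$$P_0(A)-P_f(A)\le P_0(S)-P_f(S)+\frac{J+r}N\le d_n(f_0)+d_n(f)+2\eta\le4\eta .$$
Since $\|f_0-f-u\|<2\eta$, Lemma 2 gives $\|f-f_0\|<12\eta$. Hence $\Pi(\|f-f_0\|<12\eta\mid X^n)\to1$ a.s., and $\eta$ was arbitrary. $\square$

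*Proof of Theorem 2.* Let $g_1,\dots,g_k$, $k\le e^{n\beta}$, be the centers of the balls. We may enlarge $\mathscr F_n$ to the union of the balls. Put $A_i=\{f_0>g_i\}$. By Hoeffding's inequality, the event
$$\max_i\,[P_0(A_i)-\hat P_n(A_i)]\le\varepsilon/4 \tag{5}$$
fails with $P_0^n$-probability at most $e^{-n(\varepsilon^2/8-\beta)}$. So a.s. it holds for all large $n$.

For $f\in\mathscr F_n$, let $i=i(f)$ be the first index with $\|f-g_i\|<\delta$. Let $B_n$ be the event that either $f\notin\mathscr F_n$, or $f\in\mathscr F_n$ and $\hat P_n(A_i)-P_f(A_i)>\varepsilon/4-\delta$. Then
$$Q_n(B_n)\le\Pi(\mathscr F_n^c)+e^{-2n(\varepsilon/4-\delta)^2}.$$
If (5) holds and $(f,X^n)\notin B_n$, Lemma 2 with $u=f_0-g_i$ gives
$$\tfrac12\|f-f_0\|<\varepsilon/4+(\varepsilon/4-\delta)+\delta=\varepsilon/2 .$$
Lemma 1 completes the proof. $\square$

*Proof of item 3 of Section 5.* We make one change in the proof of Theorem 1. Choose $I=[-a,a]$, $a>0$, outside which $g_0$ vanishes. Replace $\mathscr S(J,\eta)$ by the open set $\mathscr S_I(J,\eta)$ of densities $f$ with $\|f1_I-g\|<\eta$ for some step function $g$ that has at most $J$ breakpoints and vanishes outside $I$. Then $A\subset I$, and (3) with $v=f_0-f1_I$ gives
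$$\tfrac12\|f-f_0\|\le\int v^+<P_0(A)-P_f(A)+2\eta .$$
This is the bound previously supplied by Lemma 2, so it remains only to show that $\Pi(\mathscr S_I(J,\eta)^c)$ is exponentially small in $J$.

For $J\ge2$, split $I$ into $J-1$ intervals of length $\ell=2a/(J-1)$. On each of them let $g$ equal the value of $f=f_{h,G}$ at the left endpoint, and let $g=0$ outside $I$. Then
$$\|f1_I-g\|\le\ell\|f'\|\le\ell\|\phi_h'\|<\ell/h .$$
Therefore
$$\Pi(\mathscr S_I(J,\eta)^c)\le\Pr(1/h>\eta/\ell)\le e^{-b\eta(J-1)/(2a)}\,Ee^{b/h}.\qquad\square$$

## REFERENCES

Bariletto, N., Flores, B. and Walker, S. G. (2025). Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360.

Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

Barron, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, Univ. Illinois.

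Barron, A. R. (1989). Uniformly powerful goodness of fit tests. *Ann. Statist.* **17** 107–124.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

Chae, M. and Walker, S. G. (2017). A novel approach to Bayesian consistency. *Electron. J. Stat.* **11** 4723–4745.

Chan, S.-O., Diakonikolas, I., Servedio, R. A. and Sun, X. (2014). Efficient density estimation via piecewise polynomial approximation. In *Proc. 46th ACM Symposium on Theory of Computing*. arXiv:1305.3207.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

Ferguson, T. S. (1983). Bayesian density estimation by mixtures of normal distributions. In *Recent Advances in Statistics* 287–302. Academic Press, New York.

Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.* **27** 143–158.

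Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Lijoi, A., Prünster, I. and Walker, S. G. (2005). On consistency of nonparametric normal mixtures for Bayesian density estimation. *J. Amer. Statist. Assoc.* **100** 1292–1296.

Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates I: density estimates. *Ann. Statist.* **12** 351–357.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4** 639–650.

Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* **100** 623–640.

Tokdar, S. T. (2006). Posterior consistency of Dirichlet location-scale mixture of normals in density estimation and regression. *Sankhyā* **68** 90–110.

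Tokdar, S. T. (2011). Adaptive convergence rates of a Dirichlet process mixture of multivariate normals. arXiv:1111.4148.

Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32** 2028–2043.

Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Stat.* **2** 298–331.

Wu, Y. and Ghosal, S. (2010). The $L_1$-consistency of Dirichlet mixtures in multivariate Bayesian density estimation. *J. Multivariate Anal.* **101** 2411–2419.
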